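# Polynomial-Time Structure Learning for Segmented Linear Regression with Arbitrary Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the segments of a segmented linear regression can be learned without first learning the partition. The partition may have any shape, and each segment may have its own unknown error law. The regressors may be dependent and discrete, provided one continuous regressor has different slopes in different segments. For any fixed bound on the number of segments, we recover that number and all the regression coefficients, with sample size and running time polynomial in the dimension and the inverse accuracy.

The estimates provide surrogate labels, which turn partition learning into supervised classification. For oblique trees we obtain a tree with exactly the right number of leaves. For polyhedral partitions with jumps we estimate the boundaries at the rate $1/n$, and the coefficients as efficiently as if the partition were known. These are the rates in $n$ of global least squares, which is currently computed by mixed integer programming.

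## 1 Introduction

A segmented linear regression (SLR) divides the feature space into regions and assigns a linear model to each. Fitting it appears circular. The coefficients are easy to estimate given the regions, but a proposed region can be judged only through the coefficients.

Zheng and Chen [1] approached this problem through the dependence between least squares residuals and regressors. Their consistency theorem concerns axis-aligned splits and conditionally uncorrelated regressors. For correlated regressors they obtained a necessary condition for a split to be genuine, and they left other shapes open. The underlying question is whether the structure of an SLR can be learned efficiently when neither the regions nor the design have a special form.

We give a positive answer for every fixed number of segments. The main conditions are that error moments are constant within segments and that one continuous regressor has distinct slopes.

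**Learning the Segments** We fit the conditional moments of the response until the residuals are nearly uncorrelated with certain polynomials in the regressors and the fitted values. The fit need not be accurate, since an arbitrary partition cannot be learned. Nevertheless, at most points it is close to a linear combination of the true segments' moment vectors. A Wronskian argument shows that such a combination reveals its constituents when it is evaluated at a few collinear points, however its weights vary. This gives our main result, Theorem 3.1.

**Learning the Partition** The estimated segments yield nearly unbiased surrogates for the unobserved labels. Split selection becomes a convex problem, and recursive partitioning returns a tree of the right size without pruning (Theorem 4.1).

**Boundary Refinement and Leaf Modeling** Localizing the same convex problem estimates boundaries with jumps at the rate $1/n$ (Theorem 4.2). Least squares on the estimated regions is then first-order equivalent to least squares on the true regions (Theorem 4.3).

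All proofs are in the supplementary material.

### 1.1 Related Work

For oblique boundaries, [2] studied two segments and [3] studied up to four. The latter proved the rates $1/n$ for boundaries and $n^{-1/2}$ for coefficients. Both allow temporal dependence and more general errors than we do, and both compute their estimators by mixed integer programming. The efficient algorithm of [4] needs rectangles in a fixed number of known coordinates. The guarantees of [5] for piecewise affine regression assume an empirical risk minimization oracle. For continuous piecewise linear functions, [6, 7] analyzed local methods from a suitable initialization.

The algebraic method of [8] is the closest to ours in allowing arbitrary membership. It finds and factors a polynomial that vanishes on noiseless data. The extension [9] corrects this polynomial using the moments of a common noise law. That correction is unavailable when the law depends on the hidden segment. Polynomial descriptions of noiseless discontinuous functions also appear in [10].

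Work on mixtures of regressions usually takes membership to be independent of the regressors, and assumes known noise moments [11] or a Gaussian design [12, 13]. In the Gaussian setting, [13] is polynomial even in the number of components. Softmax membership is treated in [14], for a Gaussian design and Gaussian noise. The idea that variation in a regressor identifies mixtures with unknown error laws appears in [15, 16], without guarantees polynomial in the dimension. We know of no earlier polynomial-time method that allows an unknown design, arbitrary membership and unknown segment-specific error laws together.

Several tools are borrowed. Our residual fitting is a form of multicalibration [17]. Wronskians were used to bound orders of vanishing in [18]. The passage from identifiability to polynomial stability follows [19]. Unbiased surrogate losses [20] and localization to shrinking bands [21] come from classification.

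## 2 Segmented Linear Regression Models

This section sets out the model and the identification results behind the algorithms.

### 2.1 Framework

We observe independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, where
$$Y=f_J(X)+\varepsilon,\qquad f_l(x)=\alpha_l+\beta_l'x=\theta_l'\tilde x,\qquad \tilde x=(1,x')'. \tag{1}$$
The label $J\in\{1,\dots,L_0\}$ is unobserved, and only a bound $L\ge L_0$ is known. An SLR has $J=l$ exactly when $X\in D_l$. The regions $D_l$ may be any measurable sets, and until Section 4.2 we also allow $J$ to be random given $X$.

Put $K=2L^2$, and let $R\ge\max(2,p)$ be a known number.

**Assumption 2.1** *$\|X\|\le R$ almost surely. For every $l$, $\|\theta_l\|\le R$ and $\mathrm E\{\tilde X\tilde X'\mathbb 1(J=l)\}\succeq R^{-1}I$.*

**Assumption 2.2** *For $k\le K$, $\mathrm E(\varepsilon^k\mid X,J)=\mu_{J,k}$, where the $\mu_{l,k}$ are unknown constants with $\mu_{l,1}=0$. Also $\mathrm E(\varepsilon^{2K}\mid X,J)\le R^{2K}$.*

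**Assumption 2.3** *For a known unit vector $u$ and every $s$, the laws of $X+su$ and $X$ are within $R|s|$ in total variation. Also $|(\beta_l-\beta_k)'u|\ge1/R$ for $l\ne k$.*

The eigenvalue condition would be needed even if the labels were observed. Assumption 2.2 permits a different unknown error law in each segment.

For $u=e_1$, the shift condition asks that the conditional density of $X_1$ given the other regressors have bounded variation on average. It does not restrict the law of those other regressors. Alternatively, suppose that it holds in all directions within a block of regressors, and that the slope vectors of that block are $1/R$ apart. Then a random direction in the block satisfies Assumption 2.3 with probability at least $1-\delta$, with $L^2R^2/\delta$ in place of $R$.

Throughout, the constants $C$, $c$ and those in $O(\cdot)$ depend only on $L$. We identify an affine function $g(x)=g'\tilde x$ with its coefficient vector, and call it *unit* if $\|g\|=1$. Running time counts operations on real numbers.

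### 2.2 Statistical Analysis of Conditional Moments

Let $\psi(y)=(1,y,\dots,y^K)'$. The moment vector $M_l(x)$ of segment $l$ has the polynomial coordinates
$$M_l(x)_k=\sum_{j=0}^k\binom kj f_l(x)^{k-j}\mu_{l,j},\qquad 0\le k\le K .$$
Thus $M(x):=\mathrm E\{\psi(Y)\mid X=x\}=\sum_l \mathrm P(J=l\mid X=x)M_l(x)$.

Let $V(x)$ have columns $M_1(x),\dots,M_{L_0}(x)$, and let $V_0(x)$ consist of its first $L_0$ rows. Define
$$\Delta=\det V_0,\qquad H=[\,\operatorname{adj}V_0,\ 0\,],\qquad N=\Delta I-VH .$$
These are polynomials in $x$, and
$$HV=\Delta I,\qquad NV=0. \tag{2}$$
For two segments, $\Delta=f_2-f_1$. For a common error law, $\Delta=\prod_{l<k}(f_k-f_l)$. Whatever the error laws are, distinct slopes make $\Delta$ rarely small.

**Lemma 2.1** *There is a constant $C_1$ such that $\mathrm P\{|\Delta(X)|<(q/R)^{C_1}\}\le q$ for $0<q\le1$.*

We next describe moment vectors along a line. A *component* is a vector $\chi=(b,a_1,\dots,a_K)$, with *slope* $b$. Setting $a_0=1$, define its curve by
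$$\Gamma_\chi(s)_k=\sum_{j=0}^k\binom kj(bs)^{k-j}a_j,\qquad 0\le k\le K .$$
Then $M_l(x+su)$ is the curve of
$$\chi_l(x)=(\beta_l'u,\ M_l(x)_1,\dots,M_l(x)_K).$$
The *distance* between two components is the largest difference in their coordinates $b,a_1,\dots,a_L$.

Fix distinct numbers $s_1,\dots,s_K$. A *representation* consists of at most $L$ components with distinct slopes, together with real weights $w_{i\chi}$. Its $i$-th *value* is $\sum_\chi w_{i\chi}\Gamma_\chi(s_i)$. The weights may be negative and may vary arbitrarily with $i$.

**Lemma 2.2** *Suppose two representations have the same $K$ values. If a component of the first has nonzero weight at every $s_i$, then the second has a component at distance zero from it.*

Call a representation *$T$-bounded* if its components and weights have entries in $[-T,T]$ and its slopes are at least $1/T$ apart. The number of variables in Lemma 2.2 does not depend on $p$, which leads to a stable version.

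**Lemma 2.3** *There is an integer $c_0$, computable from $L$, with the following property. Let $T\ge2$, and let $s_1,\dots,s_K\in[0,1]$ be at least $1/T$ apart. Suppose the corresponding values of two $T$-bounded representations differ by at most $2T^{-c_0}$ in norm. If a component of the first has all its weights at least $1/T$, then the second has a component within $1/T$ of it.*

## 3 Learning the Segments

Lemma 2.3 could be applied to $M$ if $M$ were known. As $M$ cannot be estimated for an arbitrary partition, we construct a substitute.

### 3.1 Residual Fitting

Let $\phi(x)$ list the monomials of degree at most $5L^2$. Let $\Pi$ be the projection onto the box
$$\{v\in\mathbb R^{K+1}:\ v_0=1,\ |v_k|\le(3R^2)^k\text{ for }1\le k\le K\},$$
which contains $M(X)$.

---
**Algorithm 1** Residual Fitting

**Input:** $n_1$ observations. **Output:** A function $\hat M$.

1. Set $\hat M_1\equiv(1,0,\dots,0)'$.
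2. For $i=1,\dots,n_1$, put $\Phi_i(x)=\phi(x)\otimes\hat M_i(x)$ and
$$\hat M_{i+1}(x)=\Pi\Big[\hat M_i(x)+n_1^{-1/2}\langle\Phi_i(x),\Phi_i(X_i)\rangle\{\psi(Y_i)-\hat M_i(X_i)\}\Big].$$
3. Return one of $\hat M_1,\dots,\hat M_{n_1}$, chosen uniformly at random.

---

For the analysis, put $w=H\hat M/\Delta$ where $\Delta\ne0$, and $w=0$ elsewhere. Wherever $\Delta\neq0$,
$$\hat M=\sum_l w_lM_l+N\hat M/\Delta. \tag{3}$$
The next lemma says that the remainder is usually small and that every segment receives weight at a well-spread set of points.

**Lemma 3.1** *There is $\kappa=R^{-O(1)}$ such that, for $n_1\ge R^C$, the following hold with probability at least $1-n_1^{-1/4}$. Here $X$ is a fresh design point.*

*(i) $\mathrm E\|N(X)\hat M(X)\|^2\le R^{O(1)}n_1^{-1/8}$.*

*(ii) $\mathrm P\{w_l(X)\ge\kappa,\ |g(X)|\ge2\kappa\}\ge2\kappa$ for every $l$ and every unit affine $g$.*

### 3.2 Decoding along Short Probes

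The function $\hat M$ can be evaluated at points where nothing was observed. By Assumption 2.3, a design point that is moved slightly along $u$ is still a typical design point.

Put $\omega=T^{-c_0}$. Fix a grid of mesh $T^{-O(1)}\le1/T$, so fine that rounding a $T$-bounded representation on $[0,1]$ changes each value by at most $\omega/2$.

---
**Algorithm 2** Decoding

**Input:** $\hat M$, $n_2$ fresh design points, and parameters $r,T$. **Output:** $\hat L$ and $(\hat\theta_l,\hat\mu_{l,k})$.

1. For each design point $x$, draw $s_1,\dots,s_K$ independently and uniformly from $[0,r]$.
2. List all *fits* at $x$. These are the $T$-bounded grid representations whose $i$-th value is within $\omega$ of $\hat M(x+s_iu)$ for every $i$.
3. If a fit exists, choose one. For each of its components $\chi$, record $(x,\chi)$ if every fit at $x$ has a component within $2/T$ of $\chi$.
4. Link records whose slopes differ by less than $1/(2R)$. Let $\hat L$ be the number of resulting groups.
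5. In group $l$, regress $a_1$ on $\tilde x$ by least squares to obtain $\hat\theta_l$. From any one record, set $\hat\mu_{l,k}=\sum_{j}\binom kj(-a_1)^{k-j}a_j$ for $k\le L$.

---

**Theorem 3.1** *Suppose Assumptions 2.1–2.3 hold, and let $0<\eta\le1/2$. With parameters depending only on $(L,R,\eta)$, Algorithms 1 and 2 use at most $(R/\eta)^{C}$ observations and operations. With probability at least $1-\eta$, they return $\hat L=L_0$ and, after relabeling,*
$$\|\hat\theta_l-\theta_l\|\le\eta,\qquad |\hat\mu_{l,k}-\mu_{l,k}|\le\eta\qquad(l\le L_0,\ k\le L).$$

Neither the algorithms nor the bound involve the shape or complexity of the partition.

## 4 Partitioning Structure Learning

We first construct surrogate labels. We then use them to select splits, refine boundaries and refit the leaves.

### 4.1 Surrogate Labels

Form $\hat\Delta$ and $\hat H$ from the estimates in Theorem 3.1. For a fresh observation, put
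$$Z_l=\hat\Delta(X)\{\hat H(X)\psi(Y)\}_l .$$

**Proposition 4.1** *Condition on estimates that satisfy the conclusion of Theorem 3.1.*

*(i) $|\mathrm E(Z_l\mid X,J)-\Delta(X)^2\mathbb 1(J=l)|\le R^{O(1)}\eta$ and $\mathrm E(Z_l^2\mid X,J)\le R^{O(1)}$.*

*(ii) Let $0<\tau\le1/2$ and $\eta\le(\tau/R)^C$. For any given $\varphi$ with $|\varphi|\le1$, the quantity $\mathrm E\{\varphi(X)\mathbb 1(J=l)\}$ can be estimated within $\tau$, with probability at least $1-\tau$, from $(R/\tau)^{O(1)}$ fresh observations.*

Thus every class of partitions that is efficiently learnable from labeled data by statistical queries [22] is efficiently learnable in model (1) without the labels.

### 4.2 Recursive Partitioning

From now on $J=l$ exactly when $X\in D_l$, and Assumptions 2.1–2.3 remain in force. Let $0<\delta\le1/2$, and suppose there are $n\ge(R/\delta)^C$ observations. Apply Theorem 3.1 with $\eta=n^{-c_1}$, where $c_1$ is so small that its cost and $\eta^{-3}$ are at most $\sqrt n$. Enlarging $C$ makes $\eta$ smaller than any required power of $\delta/R$.

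Let $A$ and $B$ be disjoint nonempty sets of labels. A *separator* of $(A,B)$ is a unit affine $h$ that is almost surely positive on $\{J\in A\}$ and negative on $\{J\in B\}$, and satisfies
$$\mathrm P\{|h(X)|\le t\}\le Rt\qquad(t>0). \tag{4}$$
We select splits through the convex criterion
$$\mathcal C_t(g)=\mathrm E\big[\Delta(X)^2\{\mathbb 1(J\in A)(t-g(X))_++\mathbb 1(J\in B)(t+g(X))_+\}\big].$$

Write $Z_A=\sum_{l\in A}Z_l$. Given a ball $\mathcal K$ of radius $\rho$, a set $\mathcal B\subset\mathbb R^p$ and numbers $q,\gamma>0$, *descent* means the following procedure. Start at the center of $\mathcal K$. Using one fresh observation at each of $m$ steps, subtract $\lambda U$ from $g$ and project onto $\mathcal K$, where
$$U=\mathbb 1(X\in\mathcal B)\{Z_B\mathbb 1(g(X)>-t)-Z_A\mathbb 1(g(X)<t)\}\tilde X,\qquad \lambda=\rho\sqrt{\gamma/(qm)} .$$
Return the average $\bar g$ of the $m$ iterates at which $U$ was evaluated.

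**Lemma 4.1** *Let $h\in\mathcal K$ and $\mathrm P(X\in\mathcal B)\le q$. Suppose that, almost surely on $\{X\notin\mathcal B\}$, every $g\in\mathcal K$ has $g(X)\ge t$ if $J\in A$ and $g(X)\le-t$ if $J\in B$. Then, with probability at least $1-\gamma$,*
$$\mathcal C_t(\bar g)\le\mathcal C_t(h)+R^{O(1)}\rho\big\{q\eta+\sqrt{q/(m\gamma)}\big\}.$$

---
**Algorithm 3** Recursive Partitioning of the Labels

1. For every $(A,B)$, obtain $\bar g_{AB}$ by descent on the unit ball, with $\mathcal B=\mathbb R^p$, $q=1$, $t=\sqrt\eta$, $\gamma=\eta$ and $m=\lceil\eta^{-3}\rceil$.
2. Score it by the average of $Z_A(t-\bar g_{AB}(X))_++Z_B(t+\bar g_{AB}(X))_+$ over $m$ fresh observations.
3. Place all labels at the root. At each node with several labels, divide them into the pair $(A,B)$ of smallest score. Send $x$ to the child $A$ if $\bar g_{AB}(x)>0$, and to $B$ otherwise.

---

**Theorem 4.1** *Suppose the $D_l$ are the leaves of a binary tree whose splits are hyperplanes satisfying (4). With probability at least $1-\delta$, Algorithm 3 returns a tree with exactly $L_0$ leaves that sends a fresh $X$ to the wrong leaf with probability at most $n^{-c}$.*

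### 4.3 Boundary Refinement and Leaf Modeling

Now suppose only that each pair of labels has a separator $h_{lk}$. Subject to (4), this covers all partitions into convex regions, whether or not they form a tree. Call the pair *sharp* if every unit affine $g$ satisfies
$$\mathrm P\{g(X)h_{lk}(X)<0,\ J\in\{l,k\},\ |\Delta(X)|\ge1/R\}\ge\|g-h_{lk}\|/R. \tag{5}$$
For two segments, this combines the usual requirements of data near the boundary and a jump across it (compare Assumption 4 of [3]). In general, (5) holds for large enough $R$ if the common face has a relative interior point where $\Delta\ne0$ and near which $X$ has a density bounded below.

---
**Algorithm 4** Boundary Refinement for a Pair $l<k$

1. Normalize $\bar g_{\{l\}\{k\}}$ to a unit $g_0$, and put $\rho_s=2^{-s}\eta^{1/4}$.
2. For $0\le s<S$, put $\gamma_s=\delta\,2^{-(S-s)/2}/(10L^2)$ and $m_s=\lceil R^{C_2}/(\rho_s\gamma_s)\rceil$. Here $C_2$ is a large constant, and $S$ is the largest integer for which $\sum_{s<S}m_s\le n/4$.
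3. For $s=0,\dots,S-1$, run descent on the ball of radius $\rho_s$ about $g_s$, with $\mathcal B=\{|g_s(x)|\le2R\rho_s\}$, $q=4R^2\rho_s$, $t=0$, $\gamma=\gamma_s$ and $m=m_s$. Normalize the result to obtain $g_{s+1}$.
4. If $g_S$ and $g_0$ differ in sign on more than a fraction $\eta^{1/8}$ of $\lfloor n/4\rfloor$ fresh design points, return $\hat h_{lk}=g_0$. Otherwise return $\hat h_{lk}=g_S$.

---

All pairs may share the same observations. Put $\hat h_{kl}=-\hat h_{lk}$ and $\hat D_l=\bigcap_{k\ne l}\{\hat h_{lk}>0\}$.

**Theorem 4.2** *The whole procedure takes $O(np)$ operations. With probability at least $1-\delta$, it returns $\hat L=L_0$, every $l$ satisfies $\mathrm P(X\in\hat D_l\triangle D_l)\le n^{-c}$, and every sharp pair satisfies*
$$\|\hat h_{lk}-h_{lk}\|\le\frac{R^{C}}{n\delta}.$$

For the leaf models, compute the $\hat D_l$ from the first $\lceil n^{3/4}\rceil$ observations. Let $\check\theta_l$ be the least squares estimator from the remaining observations that fall in $\hat D_l$. Let $\theta_l^{\rm or}$ be the infeasible least squares estimator from all observations in $D_l$.

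**Theorem 4.3** *Suppose that each $D_l$ is, up to a set of probability zero, the intersection of the halfspaces $\{h_{lk}>0\}$ over its sharp pairs. For $n\ge(R/\delta)^C$, with probability at least $1-\delta$,*
$$\max_l\|\check\theta_l-\theta_l^{\rm or}\|\le n^{-1/2-c}.$$

## 5 Examples and Limitations

Three examples show that the structural conditions of Theorem 3.1 cannot simply be dropped. In each, $J$ is a fair coin independent of $X$.

* **Distinct slopes.** The segments $x+1$ and $x-1$ produce the same data as the single segment $x$ with a different error law.
* **Continuity.** If $X\in\{0,1\}$ and the errors have a common law, the pairs $\{0,1+2x\}$ and $\{3x,1-x\}$ produce the same data.
* **Constant moments.** If only $\mathrm E(\varepsilon\mid X,J)=0$ is required, the noiseless segments $x$ and $-x$ produce the same data as the single segment $0$ with error $\pm X$.

The exponent must also grow with $L$, by a standard moment-matching argument. Let $X$ be uniform on $[-1,1]$, with standard normal errors and zero intercepts. Independently of $X$, choose the slope $k/R$ with probability $2^{2-2L}\binom{2L-1}k$. One model uses the even $k\in\{0,\dots,2L-1\}$, and a second uses the odd $k$. Both satisfy our assumptions for large $R$.

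Their conditional densities differ by a multiple of a finite difference of order $2L-1$ of the normal density, with step $x/R$. Their total variation distance is therefore $O(R^{1-2L})$. Accuracy $\eta=1/(3R)$ distinguishes them, so the exponent in Theorem 3.1 is at least $L-1/2$.

Our upper exponent comes from quantifier elimination and is not explicit. The grid search is not meant for practical use, and we report no experiments. The bound in Theorem 4.2 is polynomial in $p$, but we do not claim that this dependence is optimal. Finally, Assumption 2.2 excludes the heteroskedasticity within segments that [1] allows.

## 6 Conclusion

For a bounded number of segments, one continuous regressor with distinct slopes is enough to separate the two tasks in segmented linear regression. The number of segments and their coefficients can be learned in polynomial time for any partition and unknown segment-specific error laws. What remains is a classification problem. For polyhedral partitions with jumps, it can be solved efficiently at the least squares rates in $n$.

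## References

[1] X. Zheng and S. X. Chen. Partitioning structure learning for segmented linear regression trees. *NeurIPS*, 2019.

[2] S. Lee, Y. Liao, M. H. Seo and Y. Shin. Factor-driven two-regime regression. *Annals of Statistics*, 2021.

[3] H. Yan and S. X. Chen. Statistical inference for four-regime segmented regression models. arXiv:2410.04384.

[4] I. Diakonikolas, J. Li and A. Voloshinov. Efficient algorithms for multidimensional segmented regression. arXiv:2003.11086.

[5] A. Block, M. Simchowitz and R. Tedrake. Smoothed online learning for prediction in piecewise affine systems. arXiv:2301.11187.

[6] A. Ghosh, A. Pananjady, A. Guntuboyina and K. Ramchandran. Max-affine regression: provable, tractable, and near-optimal statistical estimation. arXiv:1906.09255.

[7] H. Kanj and K. Lee. Locally near optimal piecewise linear regression in high dimensions via difference of max-affine functions. arXiv:2605.06959.

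[8] R. Vidal, S. Soatto, Y. Ma and S. Sastry. An algebraic geometric approach to the identification of a class of linear hybrid systems. *IEEE CDC*, 2003.

[9] S. Hojjatinia, C. Lagoa and F. Dabbene. Identification of switched autoregressive exogenous systems from large noisy datasets. *International Journal of Robust and Nonlinear Control*, 2020.

[10] D. Henrion, M. Korda and J. B. Lasserre. Polynomial argmin for recovery and approximation of multivariate discontinuous functions. arXiv:2302.06945.

[11] A. Chaganty and P. Liang. Spectral experts for estimating mixtures of linear regressions. *ICML*, 2013.

[12] S. Chen, J. Li and Z. Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. arXiv:1912.07629.

[13] Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.

[14] A. Makkuva, P. Viswanath, S. Kannan and S. Oh. Breaking the gridlock in mixture-of-experts: consistent and efficient algorithms. *ICML*, 2019.

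[15] D. Hunter and D. Young. Semiparametric mixtures of regressions. *Journal of Nonparametric Statistics*, 2012.

[16] Y. Kitamura and L. Laage. Nonparametric analysis of finite mixtures. arXiv:1811.02727.

[17] Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.

[18] N. Kayal and C. Saha. On the sum of square roots of polynomials and related problems. *ACM Transactions on Computation Theory*, 2012.

[19] M. Belkin and K. Sinha. Polynomial learning of distribution families. *FOCS*, 2010.

[20] N. Natarajan, I. Dhillon, P. Ravikumar and A. Tewari. Learning with noisy labels. *NeurIPS*, 2013.

[21] P. Awasthi, M.-F. Balcan and P. Long. The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*, 2017.

[22] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

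[23] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

# Supplementary Material

We use the following bounds without comment. We have $\|\tilde X\|\le2R$ and $|\mu_{l,k}|\le R^k$. With $d=L_0(L_0-1)/2$, the polynomial $\Delta$ and the entries of $H$ have degree at most $d$, and the entries of $N$ have degree at most $K+d$. Since $p\le R$, their coefficients, their numbers of monomials and their values on $\{\|x\|\le R\}$ are all bounded by $R^{O(1)}$.

## A Supplements for Section 2

### A.1 Lemma 2.1

*Proof.* If $d=0$, then $\Delta=1$. Otherwise, $M_l(x+su)_k$ equals $(\beta_l'u)^ks^k$ plus terms of lower degree in $s$. Hence $s\mapsto\Delta(x+su)$ has degree $d$, and its leading coefficient is the Vandermonde determinant $\prod_{l<k}(\beta_k-\beta_l)'u$. This has absolute value at least $R^{-d}$.

It follows that $|\Delta(x+su)|<(\rho^2/R)^d$ only if $s$ is within $\rho^2$ of one of the $d$ complex roots. For $s$ uniform on $[0,\rho]$, this has probability at most $2d\rho$. By Assumption 2.3,
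$$\mathrm P\{|\Delta(X)|<(\rho^2/R)^d\}\le(R+2d)\rho .$$
Take $\rho=q/(R+2d)$. ∎

### A.2 Lemma 2.2

*Proof.* Associate with each component the polynomial $A_\chi(t)=\sum_{k\le K}a_kt^k/k!$. Then $\Gamma_\chi(s)_k$ is the $k$-th derivative of $A_\chi(t)e^{bst}$ at $t=0$. Let $\chi_*$ be the component in the statement, and suppose the conclusion fails.

*Choice of functions.* For a slope that occurs in only one representation, keep its polynomial. For a slope that occurs in both, with polynomials $A$ in the first and $A^\dagger$ in the second, keep $A^\dagger$, and also keep $A-A^\dagger$ if it is nonzero. This gives functions
$$F_j(t;s)=A_j(t)e^{b_jst},\qquad j=1,\dots,q,\quad q\le2L.$$
Let $o_j$ be the order of vanishing of $A_j$ at zero. The pairs $(b_j,o_j)$ are distinct, because $A^\dagger(0)=1$ and $(A-A^\dagger)(0)=0$.

Let $F_1$ be the function that involves $A_{\chi_*}$, alone or as a difference. Since the conclusion fails, $o_1\le L$. Now use the identity
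$$wA-w^\dagger A^\dagger=w(A-A^\dagger)+(w-w^\dagger)A^\dagger .$$
Equality of the $i$-th values becomes
$$\sum_j\lambda_{ij}F_j(t;s_i)=O(t^{K+1}),\qquad\lambda_{i1}=w_{i\chi_*}\ne0. \tag{6}$$

*A nonzero coefficient of the Wronskian.* Put $D=q(q-1)/2$ and $o=\sum_jo_j$. Note that $D\le K-L$. The Wronskian of the $F_j$ in $t$ equals $e^{st\sum_jb_j}P(t,s)$, where
$$P(t,s)=\det\big[(\partial_t+b_js)^kA_j(t)\big]_{0\le k<q,\ 1\le j\le q}.$$
This polynomial has degree at most $D$ in $s$.

Give $t$ weight $1$ and $s$ weight $-1$. Each operator $\partial_t+b_js$ lowers weight by one. By multilinearity, the part of $P$ of weight $o-D$ is a nonzero constant times
$$\det\big[(\partial_t+b_js)^kt^{o_j}\big].$$
At $s=1$ this is, up to an exponential factor, the Wronskian of the functions $t^{o_j}e^{b_jt}$. These functions are analytic and linearly independent, so their Wronskian is not identically zero.

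Thus $P$ contains a monomial $t^\nu s^e$ with $\nu-e=o-D$. As $e\le D$, we have $\nu\le o$. The coefficient $Q(s)$ of $t^\nu$ in $P$ is therefore a nonzero polynomial of degree at most $D<K$.

*Too many roots.* By (6), at $s=s_i$ we may replace $F_1$ in the Wronskian by a function vanishing to order at least $K+1$, at the cost of a nonzero factor. Each term of the determinant takes $D$ derivatives in total. Hence $P(t,s_i)$ vanishes at $t=0$ to order at least
$$(K+1)+(o-o_1)-D\ge o+1>\nu .$$
So $Q(s_i)=0$ for all $K$ points, a contradiction. ∎

### A.3 Lemma 2.3

*Proof.* We use two facts from [23]. A set defined by a first-order formula over the reals is semialgebraic (Tarski–Seidenberg). A semialgebraic function on a half-line $(a,\infty)$ is bounded in absolute value by a power of its argument for all large arguments (Proposition 2.6.1).

Fix the sizes of the two representations; there are finitely many choices. Let $\mathcal S_T$ consist of the points $s_i\in[0,1]$ that are at least $1/T$ apart, together with two $T$-bounded representations, subject to the following condition. The first component of the first representation has all weights at least $1/T$, and has distance at least $1/T$ from every component of the second.

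The set $\mathcal S_T$ is compact and increases with $T$. Let $v(T)$ be the minimum over $\mathcal S_T$ of the largest discrepancy between corresponding values, truncated at $1$. Put $v(T)=1$ if the set is empty.

By Lemma 2.2 and compactness, $v(T)>0$. The function $v$ is nonincreasing and semialgebraic, and depends only on $L$ and the two sizes. Applying the growth bound to $1/v$, and using monotonicity for bounded $T$, gives $c_0$ with $v(T)>2T^{-c_0}$ for all $T\ge2$. This proves the assertion. For each integer $c_0$ the last inequality is a decidable first-order statement, so a valid $c_0$ can be computed. ∎

## B Supplements for Section 3

### B.1 Lemma 3.1

*Proof.* With expectations over a fresh $X$, put
$$G_i=\mathrm E_X\{(\hat M_i-M)\Phi_i'\},\qquad \Psi_i=\mathrm E_X\|\hat M_i-M\|^2 .$$
Given the past, the update at $x$ before projection has mean $-n_1^{-1/2}G_i\Phi_i(x)$. For $\|x\|\le R$, its second moment is at most $R^{O(1)}/n_1$. Projection does not increase the distance to $M(x)$, and
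$$\mathrm E_X\langle\hat M_i-M,G_i\Phi_i\rangle=\|G_i\|_F^2 .$$
Therefore
$$\mathrm E\Psi_{i+1}\le\mathrm E\Psi_i-2n_1^{-1/2}\mathrm E\|G_i\|_F^2+R^{O(1)}/n_1 .$$

Summing shows that the matrix $G$ of the returned iterate has $\mathrm E\|G\|_F^2\le R^{O(1)}n_1^{-1/2}$. By Markov's inequality, $\|G\|_F\le R^{O(1)}n_1^{-1/8}$ with probability at least $1-n_1^{-1/4}$. Work on this event.

Let $Q(x)$ be any matrix polynomial of degree at most $5L^2$ with coefficients bounded by $R^{O(1)}$. Then $Q\hat M=\bar Q(\phi\otimes\hat M)$, where $\bar Q$ collects the coefficients. Hence
$$|\mathrm E\langle\hat M-M,Q\hat M\rangle|=|\langle G,\bar Q\rangle_F|\le R^{O(1)}n_1^{-1/8}. \tag{7}$$
Taking $Q=N'N$ proves (i), since $NM=0$ by (2).

For (ii), take $Q=g^2\Delta H'e_le_0'$. The zeroth coordinate of $\hat M$ is $1$, and $(HM)_l=\Delta\,\mathrm P(J=l\mid X)$. Thus (7) gives
$$\big|\mathrm E(g^2\Delta^2w_l)-\mathrm E\{g^2\Delta^2\mathbb 1(J=l)\}\big|\le R^{O(1)}n_1^{-1/8}.$$
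We have $g^2\le4R^2$ and $\mathrm E\{g^2\mathbb 1(J=l)\}\ge1/R$. Lemma 2.1 with $q=1/(8R^3)$ therefore bounds the second expectation below by $(q/R)^{2C_1}/(2R)$. For $n_1\ge R^C$, it follows that $\mathrm E(g^2\Delta^2w_l)\ge R^{-O(1)}$, uniformly in $g$.

The integrand equals $g^2\Delta(H\hat M)_l$, so it is bounded by $R^{O(1)}$. It must then exceed $R^{-O(1)}$ with probability at least $R^{-O(1)}$. On that event $w_l\ge R^{-O(1)}$, because $g^2\Delta^2\le R^{O(1)}$. Likewise $|g|\ge R^{-O(1)}$, because $|\Delta^2w_l|\le R^{O(1)}$. This proves (ii). ∎

### B.2 Theorem 3.1

*Proof.* We choose $n_2,r,a,T,n_1$ in this order. Each will lie between $(R/\eta)^{-O(1)}$ and $(R/\eta)^{O(1)}$. Condition on a function $\hat M$ satisfying Lemma 3.1. Call $(X,s_1,\dots,s_K)$ a *probe*.

*Step 1: every segment is visible.* Let $E_l$ be the event that $w_l(X+s_iu)\ge\kappa$ for all $i$. Suppose $r\le\kappa/R$. For a unit $g$, let
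$$\pi(x)=\mathrm P_s\{w_l(x+su)\ge\kappa,\ |g(x+su)|\ge2\kappa\}.$$
Lemma 3.1(ii) and Assumption 2.3 give $\mathrm E\pi(X)\ge2\kappa-Rr\ge\kappa$. If $\pi(x)>0$, then $|g(x)|\ge2\kappa-r\ge\kappa$. By Jensen's inequality,
$$\mathrm E\{g(X)^2\mathbb 1_{E_l}\}\ge\kappa^2\,\mathrm E\pi(X)^K\ge\kappa^{K+2}.$$
Apply Chebyshev's inequality in the Frobenius norm. We can choose $n_2$, independently of $r$, so that with probability at least $1-\eta/6$,
$$\frac1{n_2}\sum_{\text{probes}}\tilde X\tilde X'\mathbb 1_{E_l}\succeq\tfrac12\kappa^{K+2}I\quad\text{for every }l. \tag{8}$$

*Step 2: the true representation fits every probe.* Choose $r\le\kappa/R$ with $Kn_2Rr\le\eta/6$. By Lemma 2.1, choose $a$ with $Kn_2\mathrm P(|\Delta(X)|<a)\le\eta/6$. Then choose $T\ge\max(24R,1/\kappa)$ so that:

* $n_2K^2/(Tr)\le\eta/6$;
* $T/2$ bounds the entries of $\chi_l(x)$ on $\{\|x\|\le R\}$;
* $T/2$ bounds the entries of $w(x)$ on $\{\|x\|\le R,\ |\Delta(x)|\ge a\}$;
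* the two error bounds in Step 4 are at most $\eta$.

By the first condition, the $s_i$ within every probe are $1/T$ apart, except with probability $\eta/6$. Define
$$\mathcal G=\{x:\ \|x\|\le R,\ |\Delta(x)|\ge a,\ \|N(x)\hat M(x)\|\le a\omega/2\}.$$
By Assumption 2.3 and Lemma 3.1(i), the probability that some point $X+s_iu$ of some probe lies outside $\mathcal G$ is at most
$$Kn_2\big\{Rr+\mathrm P(|\Delta(X)|<a)+R^{O(1)}n_1^{-1/8}/(a\omega)^2\big\}.$$
Choose $n_1$ so that Lemma 3.1 applies, this bound is at most $\eta/2$, and $n_1^{-1/4}\le\eta/6$. All failure probabilities, including that of Lemma 3.1, then sum to at most $\eta$. Assume that no failure occurs.

For a probe based at $x$, the *true representation* has components $\chi_l(x)$ and weights $w_l(x+s_iu)$. By (3), its values are within $\omega/2$ of the $\hat M(x+s_iu)$. It is $T$-bounded and remains so after rounding, so its rounded version is a fit.

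*Step 3: the records are correct.* Every recorded component is within $2/T$ of a component of the rounded true representation. It is therefore within $3/T$ of some $\chi_l(x)$.

Conversely, suppose $E_l$ occurs. The values of the true representation and of any fit differ by at most $2\omega$. By Lemma 2.3, every fit has a component within $1/T$ of $\chi_l(x)$. That component of the chosen fit is within $2/T$ of a component of every other fit, so it is recorded.

*Step 4: estimation.* The true slopes are $1/R$ apart, and $T\ge24R$. Records from the same segment therefore have slopes within $1/(4R)$, while records from different segments have slopes at least $3/(4R)$ apart. By (8), every segment has a record. Thus the groups correspond exactly to the segments.

Group $l$ has at most $Ln_2$ records, and each satisfies $|a_1-\theta_l'\tilde x|\le3/T$. By (8), its Gram matrix is at least $n_2\kappa^{K+2}I/2$. Hence
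$$\|\hat\theta_l-\theta_l\|\le(3/T)\sqrt{2L/\kappa^{K+2}}.$$
The formula for $\hat\mu_{l,k}$ is a polynomial in $a_1,\dots,a_k$ that equals $\mu_{l,k}$ at $\chi_l(x)$. Its error is at most $R^{O(1)}/T$.

*Cost.* Once the vectors $\hat M_i(X_i)$ are stored, evaluating an iterate takes $n_1R^{O(1)}$ operations. Algorithm 1 therefore costs $n_1^2R^{O(1)}$. A representation has at most $L(2K+1)$ entries, so the grid search costs $T^{O(1)}$ per probe. The total is $(R/\eta)^{O(1)}$. ∎

## C Supplements for Section 4

### C.1 Proposition 4.1

*Proof.* On $\{\|x\|\le R\}$, the estimates $\hat\Delta$ and $\hat H$ differ from $\Delta$ and $H$ by at most $R^{O(1)}\eta$. Also
$$\mathrm E(Z_l\mid X,J)=\hat\Delta(\hat HM_J)_l,\qquad (HM_J)_l=\Delta\mathbb 1(J=l).$$
Together with Assumption 2.2, this proves (i).

For (ii), use Lemma 2.1 to choose $a=(\tau/R)^{O(1)}$ with $\mathrm P(|\Delta(X)|<a)\le\tau/3$. By (i),
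$$\mathrm E\Big\{\frac{Z_l}{\max(\hat\Delta^2,a^2)}\,\Big|\,X,J\Big\}=\mathbb 1(J=l)\min(1,\Delta^2/a^2)+O(R^{O(1)}\eta/a^2).$$
Thus $\varphi(X)Z_l/\max(\hat\Delta^2,a^2)$ has bias at most $2\tau/3$ and variance at most $(R/\tau)^{O(1)}$. Average it over the sample and apply Chebyshev's inequality. ∎

### C.2 Lemma 4.1

*Proof.* Let $g_i$ and $U_i$ be the iterates and directions. Projection does not increase the distance to $h$, so
$$\sum_i\langle U_i,g_i-h\rangle\le\frac{\rho^2}{2\lambda}+\frac\lambda2\sum_i\|U_i\|^2. \tag{9}$$
Let $\bar U_i$ be the conditional mean of $U_i$ given the past. A subgradient of $\mathcal C_t$ at $g_i$ is
$$\mathrm E\big[\Delta^2\{\mathbb 1(J\in B,\ g_i(X)>-t)-\mathbb 1(J\in A,\ g_i(X)<t)\}\tilde X\big].$$
Its integrand vanishes outside $\mathcal B$. By Proposition 4.1(i), this subgradient is within $R^{O(1)}q\eta$ of $\bar U_i$, and $\mathrm E\|U_i\|^2\le R^{O(1)}q$.

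By Markov's inequality, the right side of (9) is at most $R^{O(1)}\rho\sqrt{qm/\gamma}$, except with probability $\gamma/2$. The martingale $\sum_i\langle\bar U_i-U_i,g_i-h\rangle$ has variance at most $R^{O(1)}\rho^2qm$. It therefore obeys a bound of the same form, except with probability $\gamma/2$. The subgradient inequality and convexity of $\mathcal C_t$ complete the proof. ∎

### C.3 Theorem 4.1

*Proof.* Put $t=\sqrt\eta$. If $(A,B)$ has a separator $h$, then (4) gives $\mathcal C_t(h)\le R^{O(1)}t^2$. By Lemma 4.1, except with probability $\eta$,
$$\mathcal C_t(\bar g_{AB})\le R^{O(1)}\eta. \tag{10}$$
By Proposition 4.1(i) and Chebyshev's inequality, each score is within $R^{O(1)}\eta$ of $\mathcal C_t(\bar g_{AB})$, except with probability $\eta$. There are at most $3^L$ pairs, so the total failure probability is $O(\eta)$.

Every set of two or more leaves has a division with a separator, namely the true split at its lowest common ancestor. Hence every selected split satisfies (10), with a larger constant.

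For a pair satisfying (10), let
$$\mathcal E=\{J\in A,\ \bar g_{AB}(X)\le0\}\cup\{J\in B,\ \bar g_{AB}(X)\ge0\}.$$
Then
$$\mathrm E(\Delta^2\mathbb 1_{\mathcal E})\le R^{O(1)}\sqrt\eta,\qquad \mathrm P(\mathcal E)\le q+(R/q)^{2C_1}R^{O(1)}\sqrt\eta, \tag{11}$$
where the second bound holds for $0<q\le1$ by Lemma 2.1. Taking $q$ to be a small power of $\eta$ gives $\mathrm P(\mathcal E)\le n^{-c}$.

A point reaches the wrong leaf only if $\mathcal E$ occurs at one of the $L_0-1$ internal nodes. A union bound, with a smaller $c$, proves the theorem. ∎

### C.4 Theorem 4.2

*Proof.* Except with probability $O(\eta)$, the bounds (11) hold for all pairs of single labels. In particular $\bar g_{\{l\}\{k\}}\ne0$, since $\mathrm P(J=l)\ge1/R$. Fix a sharp pair and write $h=h_{lk}$. By (5) and (11),
$$\|g_0-h\|\le R^{O(1)}\sqrt\eta\le\rho_0 .$$

*Quadratic growth.* Let $g\ne-h$ be unit, and put $e=\|g-h\|$. The unit vector $g^\circ=(g+h)/\|g+h\|$ is equidistant from $g$ and $h$, so $\|g^\circ-h\|\ge e/2$. Wherever $g^\circ h<0$, the function $g$ has the opposite sign to $h$, and $|g|>|h|$.

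Apply (5) to $g^\circ$, and use (4) to discard the event $\{|h(X)|\le e/(4R^2)\}$. An event of probability at least $e/(4R)$ remains. Therefore
$$\mathcal C_0(g)\ge\|g-h\|^2/(16R^5). \tag{12}$$

*One stage.* Suppose $\|g_s-h\|\le\rho_s$. If $X\in\mathcal B$, then $|h(X)|\le4R\rho_s$, so $\mathrm P(X\in\mathcal B)\le4R^2\rho_s$. If $X\notin\mathcal B$, every $g$ in the ball has the same sign at $X$ as $h$. Since $\mathcal C_0(h)=0$, Lemma 4.1 gives, except with probability $\gamma_s$,
$$\mathcal C_0(\bar g)\le R^{O(1)}\rho_s^2(\eta+R^{-C_2/2}).$$
The implied constant does not depend on $C_2$. Normalization at most doubles the left side, because $\mathcal C_0$ is positively homogeneous and $\|\bar g\|\ge1/2$. For large $C_2$ and small $\eta$, (12) yields $\|g_{s+1}-h\|\le\rho_{s+1}$.

*All stages.* The $\gamma_s$, summed over stages and pairs, total less than $\delta/4$. Since $\rho_s=2^{S-s}\rho_S$, summing a geometric series gives
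$$\sum_{s<S}m_s\le R^{O(1)}/(\rho_S\delta).$$
This holds for any number of stages. The schedule with $S+1$ stages needs more than $n/4$ observations, so $\rho_S\le R^{O(1)}/(n\delta)$. This is the claimed bound for $g_S$.

*The final check.* By Chebyshev's inequality, every fraction in Step 4 of Algorithm 4 is within $\eta^{1/8}/2$ of its mean, except with total probability $\delta/4$. For a sharp pair, the mean is at most
$$\mathrm P\{|h(X)|\le2R\rho_0\}\le2R^2\eta^{1/4}\le\eta^{1/8}/2,$$
so $g_S$ is returned.

For every pair, sharp or not, $\hat h_{lk}$ and $g_0$ differ in sign with probability at most $2\eta^{1/8}$. The $\hat D_l$ are disjoint, and a point of $D_l$ lies in $\hat D_l$ unless some pair misclassifies it. With (11), this bounds $\mathrm P(X\in\hat D_l\triangle D_l)$.

Each observation used after Algorithm 2 costs $O(p)$ operations, which gives the running time. ∎

### C.5 Theorem 4.3

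*Proof.* Apply Theorem 4.2 to the first $n_0=\lceil n^{3/4}\rceil$ observations, with failure probability $\delta/2$. Up to a set of probability zero, a point of $\hat D_l\setminus D_l$ has $\hat h_{lk}>0\ge h_{lk}$ for some sharp pair. By (4),
$$\mathrm P(X\in\hat D_l\setminus D_l)\le R^{O(1)}/(n_0\delta). \tag{13}$$

Put $I_i=\mathbb 1(J_i=l)$ and $\hat I_i=\mathbb 1(i>n_0,\ X_i\in\hat D_l)$. Define
$$\Sigma=\frac1n\sum_iI_i\tilde X_i\tilde X_i',\qquad W=\frac1n\sum_iI_i\tilde X_i\{Y_i-f_l(X_i)\},$$
and define $\hat\Sigma$ and $\hat W$ in the same way with $\hat I_i$. Then
$$\hat W-W=-\frac1n\sum_{i\le n_0}I_i\tilde X_i\varepsilon_i+\frac1n\sum_{i>n_0}(\hat I_i-I_i)\tilde X_i\varepsilon_i+\frac1n\sum_{i>n_0}\hat I_i\tilde X_i\{f_{J_i}(X_i)-f_l(X_i)\}.$$

The first term has second moment at most $R^{O(1)}n_0/n^2$. Given the estimated regions, the second is centered and has second moment at most $R^{O(1)}n_0^{-c}/n$. By (13), the third has expected norm at most $R^{O(1)}/(n_0\delta)$. Similarly, $\|\hat\Sigma-\Sigma\|$ has conditional mean at most $R^{O(1)}(n_0/n+n_0^{-c})$.

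By Markov's inequality, there are $\Lambda=(R/\delta)^{O(1)}$ and $c'>0$ such that, except with a further probability $\delta/2$, every $l$ satisfies
$$\|\hat W-W\|\le\Lambda n^{-1/2-c'},\qquad\|\hat\Sigma-\Sigma\|\le\Lambda n^{-c'},\qquad\|W\|\le\Lambda n^{-1/2},\qquad\Sigma\succeq I/(2R).$$
For $n\ge(R/\delta)^C$, it follows that $\hat\Sigma\succeq I/(4R)$. The identity
$$\check\theta_l-\theta_l^{\rm or}=\hat\Sigma^{-1}(\hat W-W)+\hat\Sigma^{-1}(\Sigma-\hat\Sigma)\Sigma^{-1}W$$
then gives the bound $n^{-1/2-c'/2}$, after enlarging $C$. ∎
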